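# A Short Proof of the Facet Conditions for a Class of Capacitated Lot Sizing Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung, Magnanti and Vachani introduced a class of valid inequalities for the single item lot size problem with constant capacity. Each inequality comes from an interval of periods divided into three sets. Their main theorem says when it is a facet, provided that the three sets are nonempty, the interval begins in period 3 or later, and the demands meet their standing assumptions. We give a short, self-contained proof of both directions of this theorem. One formula supplies the production plans needed for all three sets, and one exchange lemma serves both for the periods outside the interval and for the equations of the polytope. We also show that the statement in their 1987 working paper fails in a degenerate case involving zero demands, and our version corrects it.

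## 1. Introduction and Motivation

The inequalities of Leung, Magnanti and Vachani (1987, 1989) were among the first cutting planes for lot sizing to account for production capacity. Theorem 4.2 of their working paper gives four conditions that are necessary and sufficient for such an inequality to be a facet, when its interval begins in period 3 or later and its three defining sets $Q$, $R$ and $D$ are nonempty. Their sufficiency proof establishes six groups of coefficient identities from five named solutions and several variants. It treats the three sets separately, divides $R$ into two further cases, and leaves some cases to analogy.

Three observations shorten the argument.

First, every period $j$ of the interval has a tight production plan given by the same formula, whichever set contains $j$. One feasibility check covers all these plans, and two changes to the plan for $j$ determine both coefficients of period $j$.

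Second, a period with no production can take over the production of any later period. This fact handles the periods after the interval, the setups before it, and the equations of the polytope.

Third, a single supply inequality yields validity, the structure of the tight plans, and the necessity of the restrictions on demand.

The printed theorem needs one correction, which matters only when the last period of the interval belongs to $D$ and has zero demand. In every other case covered by that theorem, our conditions are exactly the printed ones.

Section 2 reviews earlier work and Section 3 states the model. Section 4 contains the proof and the counterexample, and Section 5 concludes.

## 2. Previous Contributions

### Lot Size Problem

Barany, Van Roy and Wolsey (1984) described the convex hull of the uncapacitated problem. Leung, Magnanti and Vachani, and independently Pochet (1988), extended their inequalities to the capacitated problem. Pochet gave sufficient facet conditions for a subclass of his inequalities. Pochet and Wolsey (1993) introduced the larger class of $(k,l,S,I)$ inequalities, for which Bansal (2017) gave sufficient facet conditions. Atamtürk and Muñoz (2004) obtained facets for general capacities, and Atamtürk, Tezel and Küçükyavuz (2017) studied facet conditions for path cover and path pack inequalities.

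We use none of these results. The original proof is the only one we know of both directions of the theorem considered here. Our comparisons, and our correction, refer to the text of the 1987 working paper.

### Polyhedral Proof Techniques

Like the original proof, ours uses the standard indirect method of identifying all equations that hold on a face (see Nemhauser and Wolsey, 1988). The validity proof combines the first-setup argument of Barany, Van Roy and Wolsey with basic mixed integer rounding (Nemhauser and Wolsey, 1990).

Several ingredients are due to Leung, Magnanti and Vachani. Theorem 4.1 and Lemma 4.1 below are their results, which we prove again. So is the idea of deriving necessity from simple equations that a facet cannot satisfy. Some of our plans are also close to solutions in their proof. What we add is the uniform construction and the shorter derivation built on it.

## 3. Problem Description

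There are $T$ periods, a capacity $C>0$, and demands $d_1,\dots,d_T$. We keep the standing assumptions of the working paper:

$$0\le d_t\le C\ \text{ for all } t,\qquad d_T>0,\qquad d_1+d_2\le C. \tag{3.1}$$

Write $[i,j]=\{i,\dots,j\}$ and $d_{ij}=\sum_{t=i}^j d_t$, with empty sums equal to zero. For a set $A$ of periods, write $x(A)=\sum_{t\in A}x_t$, and similarly $y(A)$. The inventory at the end of period $t$ is $I_t=x([1,t])-d_{1t}$. It is an abbreviation, not an additional variable.

A *plan* is a pair $(x,y)\in\mathbb R^T\times\{0,1\}^T$ satisfying

$$I_T=0,\qquad I_t\ge 0\ \text{ and }\ 0\le x_t\le Cy_t\ \text{ for all } t. \tag{3.2}$$

These constraints imply $x_t\le d_{tT}-I_{t-1}\le d_{tT}$. They therefore define the same set as the original formulation, which uses $x_t\le\min\{C,d_{tT}\}y_t$. Let $C_{LS}$ be the convex hull of the plans.

Period $t$ is *open* if $y_t=1$ and *closed* otherwise. Moving production to an earlier open period lowers no inventory, so it gives another plan whenever that period has room.

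## 4. Facets of the Single Item Capacitated Lot Size Problem

Fix an interval $P=[u,v]$ and put

$$N=\lceil d_{uv}/C\rceil,\qquad r=d_{uv}-C(N-1)\in(0,C].$$

Let $w$ be the first period of $P$ with $\lceil d_{uw}/C\rceil=N$. For $t\in P$, let $a_t=r$ if $t\le w$ and $a_t=d_{tv}$ if $t>w$. Choose $Q\subseteq P$ and put

$$S=P\setminus Q,\qquad R=S\cap[u,w],\qquad D=S\setminus R,\qquad R_q=R\cap[u,q].$$

When $S\neq\emptyset$, let $m$ be its last period. The inequality under study is

$$L(x,y):=I_{u-1}+x(Q)+\sum_{t\in S}a_ty_t\ \ge\ rN. \tag{f}$$

A plan is *tight* if it satisfies (f) with equality.

If $r<C$, then $d_{uv}>0$ and $N\ge1$. In that case $t\le w$ is equivalent to $d_{u,t-1}\le C(N-1)$, that is, to $d_{tv}\ge r$. Hence

$$a_t=\min\{r,d_{tv}\}\quad\text{for all }t\in P,\text{ if } r<C. \tag{4.1}$$

For any plan, define

$$z=I_{u-1}+x(Q)+\sum_{t\in D}a_ty_t\ \ge 0,\qquad k=N-y(R).$$

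Then (f) reads $z\ge rk$.

**Theorem 4.1.** *Every plan satisfies (f) and the supply inequality*

$$z+C\,y(R_q)\ge d_{uq}\qquad\text{for all }q\in P. \tag{4.2}$$

**Proof.** If no period of $D\cap[u,q]$ is open, (4.2) follows from $I_q\ge0$. Otherwise let $j$ be the first open one. From $I_{j-1}\ge0$ we get $I_{u-1}+x(Q)+Cy(R_q)\ge d_{u,j-1}$. Adding $a_jy_j=d_{jv}\ge d_{jq}$ gives (4.2).

For $q=v$, (4.2) says that $z\ge r+C(k-1)$. Since $z\ge0$ and $k$ is an integer,

$$z-rk\ \ge\ \max\{-rk,\ (C-r)(k-1)\}\ \ge\ 0. \tag{4.3}$$

This proves (f). ∎

**Lemma 4.1.** *Let $r<C$. Every tight plan has $(k,z)=(0,0)$ or $(k,z)=(1,r)$. If $S\ne\emptyset$ and $a_m>0$, it also has $I_v\le C-a_m$.*

**Proof.** The first claim follows from (4.3). For the second, (4.1) gives $r\ge a_t\ge a_m>0$ for all $t\in S$.

If $(k,z)=(0,0)$, then $I_{u-1}=0$ and only the $N$ open periods of $R$ can produce within $P$. Thus $I_v\le CN-d_{uv}=C-r\le C-a_m$.

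If $(k,z)=(1,r)$, then (4.2) is an equality for $q=v$. Its proof used only the first open period of $D$, so $D$ has at most one open period. Therefore

$$I_v\ \le\ z+Cy(R)-d_{uv}+\sum_{t\in D}(C-a_t)y_t\ =\ \sum_{t\in D}(C-a_t)y_t\ \le\ C-a_m.\qquad ∎$$

The next lemma is the exchange argument.

**Lemma 4.2.** *Let $J=[i,l]$, and consider a plan with $x_i=0$. Suppose that $\alpha x+\beta y$ is constant on the plans that agree with it outside $J$. Then $\beta_t=0$ for all $t\in J$. If the given plan has $x_l>0$, then also $\alpha_t=\alpha_l$ for all $t\in J$.*

**Proof.** Fix $t\in J$. Open every period of $J$ and move all production of period $t$ to period $i$. Now $x_t=0$, so $y_t$ may take either value, and $\beta_t=0$. If $t<l$, keep $t$ open and move all production of period $l$ to period $t$. This gives $(\alpha_t-\alpha_l)x_l=0$. ∎

For $T\ge3$, apply the lemma with $J=[2,T]$ to the plan $x=(d_1+d_2,0,d_3,\dots,d_T)$, $y=(1,\dots,1)$. It shows that every function $\alpha x+\beta y$ that is constant on all plans satisfies

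$$\alpha_2=\dots=\alpha_T,\qquad \beta_2=\dots=\beta_T=0. \tag{4.4}$$

We can now state the main result. The set $Q$ may be empty.

**Theorem 4.2.** *Assume (3.1), and let $u\ge3$, $R\ne\emptyset$ and $D\ne\emptyset$. Then (f) is a facet of $C_{LS}$ if and only if*

- *(i) $r<C$, $v<T$, and $d_{tv}>0$ for every $t\in Q$;*
- *(ii) $d_{v+1}\le\max\{C-r,\ C-d_{mv}\}$;*
- *(iii) $|R|\ge N$; and*
- *(iv) $d_{uq}\le r+C(|R_q|-1)$ for every $q\in P$ with $d_{uq}>0$.*

**Proof.** We use the usual linear algebra criterion. Inequality (f) is a facet exactly when some but not all plans are tight and the following holds: for every linear function $g$ that is constant on the tight plans, some $g-\lambda L$ is constant on all plans.

Since $u\ge3$, the variable $x_2$ has coefficient 1 in $L$. The variables $x_t$ with $t\in S$ or $t>v$ have coefficient 0. When $r<C$, (4.1) turns condition (ii) into $d_{v+1}\le C-a_m$.

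### Necessity

Suppose that (f) is a facet. We claim that none of the functions

$$x_t-a_ty_t\ \ (t\in P),\qquad y_t\ \ (t\ge u),\qquad y(R)$$

is constant on the tight plans. If one of them, $g$, were constant there, then some $g-\lambda L$ would satisfy (4.4). The function $g$ omits $x_2$ and, because $|S|\ge2$, it omits $x_j$ for some $j\in S$. Comparing these two coefficients gives $\lambda=0$. But $g$ itself violates (4.4). This proves the claim, which supplies the tight plans chosen below.

**(i)** For $t\in P$, choose a tight plan with $x_t\ne a_ty_t$. Transferring $t$ between $Q$ and $S$ exchanges the terms $x_t$ and $a_ty_t$ in (f), and the resulting inequality is valid by Theorem 4.1. So the term that appears in (f) is the smaller of the two.

For $t\in S$, this forces $y_t=1$ and $a_t<x_t\le\min\{C,d_{tT}\}$. Taking $t\in R$ gives $r<C$, and taking $t\in D$ gives $v<T$. For $t\in Q$, it forces $a_t>0$, so $d_{tv}>0$ by (4.1).

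**(ii)** If $a_m=0$, the condition is part of (3.1). Otherwise choose a tight plan with $y_{v+1}=0$. By Lemma 4.1, $d_{v+1}\le I_v\le C-a_m$.

**(iii) and (iv)** If $R_q\ne\emptyset$, choose a tight plan that closes a period of $R_q$. It has $z\le r$ by Lemma 4.1, so (4.2) gives the bound in (iv). If $R_q=\emptyset$, choose a tight plan with $y(R)\neq N-1$. It has $z=0$, so (4.2) gives $d_{uq}=0$. This proves (iv), and (iii) is the case $q=v$.

### Sufficiency

Assume (i)–(iv). For each $j\in P$, let $K_j$ consist of the first $N-1$ periods of $R\setminus\{j\}$, which exist by (iii). Define $p^j$ by

$$x_1=d_1+d_2,\qquad x_2=r-a_j,\qquad x_j=a_j,\qquad x_t=C\ \ (t\in K_j), \tag{4.5}$$

with $x_t=0$ in the rest of $P$ and $x_t=d_t$ in all remaining periods. Close the periods of $S\setminus(K_j\cup\{j\})$ and open all others.

We check that $p^j$ is a tight plan. It respects the production bounds, and it has $I_1=d_2$, $I_t=r-a_j\ge0$ for $2\le t<u$, and $I_t=0$ for $t\ge v$. For $q\in P$ there are two cases.

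- Suppose $K_j\subseteq[u,q]$. Then the only possible production in $[q+1,v]$ is $a_j$, when $j>q$, and in that case $a_j\le d_{jv}\le d_{q+1,v}$. Since $I_v=0$, we get $I_q\ge0$.
- Otherwise $K_j\supseteq R_q\setminus\{j\}$. Then $I_{u-1}+x([u,q])$ equals $r+C|R_q\setminus\{j\}|$ if $j\le q$, and is at least $C|R_q|$ if $j>q$. Both quantities are nonnegative and at least $r+C(|R_q|-1)$, so $I_q\ge0$ by (iv).

Period $j$ contributes $a_j$ to $L$ whether it lies in $Q$ or in $S$. Hence $L(p^j)=(r-a_j)+a_j+r(N-1)=rN$. Not every plan is tight, because $L$ violates (4.4).

Now let $g=\alpha x+\beta y$ be constant on the tight plans. The coefficients of $(x_2,x_T)$ are $(1,0)$ in $L$. They are $(1,1)$ in $x([1,T])$, which is constant on all plans. After subtracting multiples of these two functions and discarding constants, we may assume that

$$\alpha_2=\alpha_T=0.$$

It suffices to show that $g$ is now constant on all plans.

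**Periods in $P$.** In $p^j$, move the $a_j$ units of period $j$ to period 2 and close period $j$. The resulting plan $\bar p^{\,j}$ is tight, so

$$\alpha_ja_j+\beta_j=0. \tag{4.6}$$

If $j\in Q$, reopening $j$ in $\bar p^{\,j}$ preserves tightness, so $\beta_j=0$. Here $a_j>0$ by (i). If $j\in S$, move a small amount from period $T$ to period $j$ in $p^j$, which is possible because $d_T>0$ and $a_j<C$. This preserves tightness, so $\alpha_j=\alpha_T=0$. In both cases (4.6) gives $\alpha_j=\beta_j=0$.

**Periods after $P$.** By (ii), we may move all production of period $v+1$ to period $m$ in $p^m$. The result is tight, as is every plan that agrees with it through period $v$. It has $x_{v+1}=0$, and it has $x_T>0$ unless $T=v+1$. Lemma 4.2 with $J=[v+1,T]$ gives $\beta_t=0$ and $\alpha_t=\alpha_T=0$ for all $t>v$.

**Periods before $P$.** A plan that agrees with a tight plan from period $u$ onward has the same $I_{u-1}$, so it is tight. Fix $j\in R$. The plan $p^j$ has $x_2=0$, so Lemma 4.2 with $J=[2,u-1]$ gives $\beta_2=\dots=\beta_{u-1}=0$.

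The plan $\bar p^{\,j}$ has $0<x_2=r<C$ and $I_2=\dots=I_{u-1}=r>0$. For $t<u$ with $t\ne2$, we may therefore change $x_t$ slightly and compensate in period 2. The only restriction is that $x_t$ stay in $[0,C]$, or in $[d_1,C]$ if $t=1$. Thus $\alpha_t=0$, except possibly when $t=1$ and $d_1=C$.

We are left with $g=\alpha_1x_1+\beta_1y_1$. If $\alpha_1\ne0$, then $d_1=C$ and every plan has $x_1=C$. If $d_1>0$, every plan has $y_1=1$. If $d_1=0$, exchanging $x_1$ and $x_2$ in $p^j$ gives a tight plan with $x_1=0$, so $\beta_1=0$. In all cases $g$ is constant on all plans. ∎

### The Correction to Condition (i)

The last clause of (i) in the working paper requires only that $d_v>0$ when $v\in Q$. This agrees with our clause whenever $v\in Q$ or $d_v>0$. When $v\in D$ and $d_v=0$, it can be too weak.

Take $T=6$, $C=2$, $d=(1,1,1,0,0,1)$, $P=[3,5]$ and $Q=\{4\}$. Then $N=r=1$, $w=3$, $R=\{3\}$, $D=\{5\}$ and $a_5=0$. All the printed hypotheses and conditions hold, and (f) is

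$$I_2+y_3+x_4\ge1.$$

Theorem 4.1 with $P=\{3\}$ and $Q=\emptyset$ gives $I_2+y_3\ge1$. Every tight plan therefore lies in the face $x_4=0$. With all periods open, the plan $x=(1,1,1,1,0,0)$ shows that this face is proper, while the plan $x=(2,1,0,0,0,1)$ lies in it and is not tight. So (f) is not a facet.

## 5. Conclusions

We have proved both directions of the facet theorem of Leung, Magnanti and Vachani under its original hypotheses, with the last clause of condition (i) corrected and without requiring $Q\ne\emptyset$. The main simplification is formula (4.5). A period that produces exactly $a_j$ units contributes the same amount to (f) through its production variable as through its setup variable, so one construction serves $Q$, $R$ and $D$.

The construction also explains the conditions. Conditions (iii) and (iv) make the plans $p^j$ feasible, condition (i) allows the changes that determine the coefficients of period $j$, and condition (ii) allows period $v+1$ to be emptied.
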